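# Tangent Chaining and the Exact Price of Weak Convexity in Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** With convex Lipschitz losses, the minimax regret against a class of predictors is at most a constant times its sequential Rademacher complexity. For nonconvex losses, the known general comparisons lose a power of $\ln T$, however mild the nonconvexity. We determine the worst-case factor, up to universal constants, for weakly convex and for smooth losses. For $\beta$-weakly convex losses it is $\ln\beta$ when predictions are scalar, and $\ln\beta+\sqrt{\ln\ln T}$ in every dimension $d\ge2$. For losses whose gradient has modulus of continuity $\omega$, it is $1+\int_{1/T}^1\omega(h)\,dh/h$ in every dimension. In particular, the contraction inequalities of Ledoux–Talagrand and Maurer have horizon-free sequential versions exactly when $\omega$ satisfies Dini's condition.

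**Keywords:** online learning, weak convexity, chaining, sequential Rademacher complexity.

## 1. Introduction

In online prediction (Cesa-Bianchi and Lugosi, 2006), a learner repeatedly sees a context, makes a prediction, and pays a loss chosen by an arbitrary environment. Its regret after $T$ rounds is the excess of its total loss over that of the best predictor in a reference class $\mathcal F$. For convex Lipschitz losses and scalar predictions, Rakhlin et al. (2015) showed that the minimax regret is within a factor of two of the sequential Rademacher complexity $R_T(\mathcal F)$.

Many useful losses are not convex. Examples include the sigmoid loss, the bounded losses of robust regression, and the loss $|y^2-b|$ of phase retrieval. These are *weakly convex*: they become convex when a quadratic is added. With i.i.d. data, nonconvexity costs nothing in Rademacher bounds, because the contraction inequalities of Ledoux and Talagrand (1991) and Maurer (2016) remove any Lipschitz loss at a constant price.

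The sequential contraction inequality of Rakhlin et al. (2015) instead loses a factor $\ln^{3/2}T$, and those authors ask whether it can be removed. The bounds of Block et al. (2021) reduce it to $\ln T$ for scalar classes, and remove it for sufficiently simple classes. These arguments pass through an entropy integral, so they cannot benefit from regularity of the loss. For linear predictors in a Hilbert ball, the integral already exceeds $R_T(\mathcal F)$ by a factor $\ln T$ when the loss is linear. This leaves open how far one can depart from convexity before the comparison starts to depend on the horizon.

**Our contributions.** Call *price* of a family of losses the largest possible ratio between the minimax regret and $R_T(\mathcal F)$. Table 1 gives the prices we obtain.

| Losses | Predictions | Price | Upper bound | Lower bound |
|---|---|---|---|---|
| $\beta$-weakly convex | $d=1$ | $\ln\beta$ | Theorem 7 | Theorem 10 |
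| $\beta$-weakly convex | any $d\ge2$ | $\ln\beta+\sqrt{\ln\ln T}$ | Theorem 7 | Theorem 10 |
| Gradient with modulus $\omega$ | any $d\ge1$ | $1+\int_{1/T}^1\omega(h)\frac{dh}h$ | Theorem 5 | Theorem 9 |

*Table 1: Prices for 1-Lipschitz losses and $2\le\beta\le T$. Each entry is tight up to universal constants.*

For scalar predictions and fixed $\beta$, the complexity $R_T(\mathcal F)$ therefore characterizes the regret of every class under weakly convex losses. The comparison already fails in the plane, at the rate $\sqrt{\ln\ln T}$. The last row also gives the optimal constant in the sequential contraction inequality for each smoothness class. One consequence is a $\sqrt T$ regret bound, free of logarithms in $T$, for neural networks with smooth activations and unbounded width. Our upper bounds use minimax duality and do not provide efficient algorithms.

Ordinary chaining compares the values of a loss at successive approximations of the comparator, and each link may cost $R_T(\mathcal F)$. We compare *tangents* to the loss instead. A link then involves only a Taylor remainder and a change of slope, and the change of slope is charged directly to $R_T(\mathcal F)$. The lower bounds use a class in which any linear gain at a fine scale reveals the comparator's future values at coarser scales.

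**Setting and main definitions.** Let $\mathcal Y$ be the Euclidean unit ball of $\mathbb R^d$, let $\mathcal F\subseteq\mathcal Y^{\mathcal X}$, and let $T\ge16$. In round $t$ the learner sees $x_t\in\mathcal X$, draws $\hat y_t\in\mathcal Y$, and then observes a loss $\ell_t:\mathcal Y\to\mathbb R$ from a family $\mathcal L$. The minimax regret is
$$V_T(\mathcal F,\mathcal L)=\inf_{\text{learner}}\ \sup_{(x_t,\ell_t)_{t\le T}}\Big\{\mathbb E\sum_t\ell_t(\hat y_t)-\inf_{f\in\mathcal F}\sum_t\ell_t(f(x_t))\Big\}.$$
With $Z_1,\dots,Z_T$ independent and uniform on $\{\pm1\}^d$, define
$$R_T(\mathcal F)=\sup_{\mathbf x}\ \mathbb E\sup_{f\in\mathcal F}\sum_t\big\langle Z_t,f(\mathbf x_t(Z_1,\dots,Z_{t-1}))\big\rangle .$$
For $d=1$ this is the usual unnormalized sequential Rademacher complexity. For $d>1$ it is the sequential form of the quantity in Maurer's inequality. The price $P_T(\mathcal L)$ is the least $P$ such that $V_T(\mathcal F,\mathcal L)\le P\,R_T(\mathcal F)$ for all $\mathcal X$ and $\mathcal F$.

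We study two families of 1-Lipschitz losses.

- For $\beta\ge2$, the family $\mathcal W_\beta$ contains those $\ell$ for which $\ell+\frac\beta2\|\cdot\|^2$ is convex.
- For concave nondecreasing $\omega:[0,\infty)\to[0,2]$, the family $\mathcal S_\omega$ contains the differentiable $\ell$ with $\|\nabla\ell(y)-\nabla\ell(y')\|\le\omega(\|y-y'\|)$.

We set $D_T(\omega)=1+\int_{1/T}^1\omega(h)\,dh/h$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only. In the upper bounds we write $R=R_T(\mathcal F)$ and $\rho=R/T$, and exclude the trivial case $R=0$.

**Organization of the paper.** Section 2 reviews earlier work and Section 3 treats linear losses. Section 4 contains the upper bounds and Section 5 the lower bounds. Proofs are in the appendices.

## 2. Related Work

Sequential complexities were developed by Rakhlin et al. (2015), building on the minimax duality of Abernethy et al. (2009). Rakhlin and Sridharan (2015) sharpen the resulting bounds for convex losses with positive curvature. Block et al. (2021) extend the fractional covers of Alon et al. (2021) to real-valued classes. Their horizon-free contraction inequality requires fat-shattering dimension $O(\delta^{-p})$ with $p<2$. We restrict the loss and leave the class arbitrary. Vector contraction in the batch setting is studied by Maurer (2016) and Foster and Rakhlin (2019).

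Chaining goes back to Dudley (1967). Gaillard and Gerchinovitz (2015) combine it with gradients for the square loss. Cesa-Bianchi et al. (2017) handle nonconvex Lipschitz losses by splitting the regret along a hierarchy of approximations, with each link paying for the local range of the loss. Our decomposition has this form, but subtracts the linear part of the loss at each link.

Several other tools are borrowed. Charging links by mutual information is due to Asadi et al. (2018). Information-theoretic analysis of Bayesian regret appears in Russo and Van Roy (2016), and together with minimax duality in Bubeck et al. (2015). Proximal maps are a standard tool for weakly convex optimization (Davis and Drusvyatskiy, 2019). Our lower bounds use small-bias linear codes (Naor and Naor, 1993) and an averaging argument in the style of Johnson (1962).

## 3. Warmup: Linear Losses

An environment may repeat a context, so $R$ controls more than sums of exactly $T$ unit terms. We record two forms of this fact, proved in Appendix A.

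**Lemma 1.** *Consider a randomized process that makes a random number $N$ of queries. Before query $s$ it decides whether to continue and picks $x_s$. It then receives $Z_s$, which is uniform on $\{\pm1\}^d$ given everything it has seen. Then*
$$\mathbb E\sup_f\sum_{s\le N}\langle Z_s,f(x_s)\rangle\le R+\rho\,\mathbb EN .$$

For a random sequence $W_1,\dots,W_T$, write $\operatorname{Av}[W]=\frac1T\sum_t\mathbb EW_t$.

**Lemma 2.** *Let $(\mathcal G_t)$ be a filtration. Suppose that $x_t$ is $\mathcal G_t$-measurable, and that $\xi_t\in\mathbb R^d$ is bounded and $\mathcal G_{t+1}$-measurable with $\mathbb E[\xi_t\mid\mathcal G_t]=0$. Then*
$$\mathbb E\sup_f\sum_{t\le T}\langle\xi_t,f(x_t)\rangle\le6R\operatorname{Av}[\|\xi\|^2]^{1/2}.$$

The filtration in Lemma 2 may contain any amount of information about the best predictor. We use this freedom repeatedly.

## 4. Tangent Chaining

A *finite environment* is a random sequence of outcomes $o_1,\dots,o_T$ in a finite set. The context $x_t$ is a function of $o_{<t}$, the loss $\ell_t$ is a function of $o_{\le t}$, and a comparator $f^*\in\mathcal F$ is a function of all outcomes. Let $p_t$ be the law of $o_t$ given $o_{<t}$, and put
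$$X_t=f^*(x_t),\qquad\bar\ell_t=\mathbb E[\ell_t\mid o_{<t}],\qquad\lambda_t=\bar\ell_t-\ell_t .$$
For both of our families, minimax duality (Abernethy et al., 2009; Rakhlin et al., 2015) gives
$$V_T(\mathcal F,\mathcal L)\le\sup\ \mathbb E\sum_t\Big(\min_{\mathcal Y}\bar\ell_t-\ell_t(X_t)\Big),\tag{1}$$
where the supremum is over finite environments with differentiable losses in $\mathcal L$. Indeed, up to additive constants, $\mathcal L$ has finite nets in the sup norm at every accuracy. For $\mathcal W_\beta$, the nets can be made differentiable by shrinking the argument and mollifying. One then applies the minimax theorem in each round, starting from the last. We fix such an environment for the rest of this section.

### 4.1 Hints about the comparator

Let $r_0=\sup_{x,f,f'}\|f(x)-f'(x)\|\le2$ and $r_j=2^{-j}r_0$. Given a resolution $r_*\ge6\rho$, let $J$ be the largest $j$ with $r_j\ge r_*$, or $J=0$ if there is none. Repeating one context $T$ times and using Khintchine's inequality gives $R\ge r_0\sqrt{T/8}$. Hence
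$$r_J<2r_*,\qquad\text{and}\qquad2^J\le\min\{\sqrt T,1/\rho\}\ \text{ if }J\ge1.\tag{2}$$

Algorithm 1 is a device of the analysis. It locates $X_t$ at each scale $r_j$ while revealing little about future outcomes.

> **Algorithm 1 (hints).** In each round $t$, before $o_t$ is disclosed, go through the levels $j=1,\dots,J$. At level $j$, repeat the following *probe*.
>
> 1. Let $\nu$ be the law of $X_t$ given $o_{<t}$ and all answers issued so far at levels at most $j$.
> 2. Find the least $k\ge1$ such that two independent draws from $\nu$ are more than $\delta=2^kr_j$ apart with probability $\pi>32^{-k}$. If there is none, move to the next level.
> 3. Draw $X'\sim\nu$ afresh. If $\|X_t-X'\|\le\delta$, answer "near".
> 4. Otherwise let $n=\lfloor\delta^2/(36\rho^2)\rfloor$. Answer with $(Z_1,\dots,Z_n)\in\{\pm1\}^{nd}$, drawn with density $1+\operatorname{sgn}\langle\sum_lZ_l,X_t-X'\rangle$ relative to the uniform law.

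Let $\mathcal G_t^j$ be generated by $o_{<t}$ and the answers of levels at most $j$ in rounds at most $t$. Given $\mathcal G_t^j$, let $\nu_t^j$ be the law of $X_t$, let $m_t^j$ be its mean, and let $p_t^j$ be the law of $o_t$. Put $H_t^j=\|\sqrt{p_t^j}-\sqrt{p_t}\|_2$.

**Lemma 3.** *Algorithm 1 terminates almost surely, and for $0\le j\le J$,*
$$\mathbb E\big[\|X_t-m_t^j\|^4\mid\mathcal G_t^j\big]\le32r_j^4,\qquad\operatorname{Av}[(H^j)^2]\le192\rho^2/r_j^2 .$$

The signs in step 4 look uniform to an observer but are correlated with $X_t$. Lemma 1 limits how often this can happen.

### 4.2 Chaining the tangents

A *test of level $j$* is a sequence of scalar or vector functions $B_t(\cdot)$ of the current outcome, such that $B_t(\cdot)$ is $\mathcal G_t^j$-measurable and $\sum_op_t(o)B_t(o)=0$. For example, $\lambda_t$ and $\nabla\lambda_t$ at a $\mathcal G_t^j$-measurable point are tests. We write $B_t$ for $B_t(o_t)$, and set
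$$\|B\|_*^2=\operatorname{Av}\Big[\sum_op_t(o)\|B_t(o)\|^2\Big].$$

Choose 2-Lipschitz maps $U_t:\mathcal Y\to\mathcal Y$ determined by $o_{<t}$. For each $j$, choose a *slope* $G^j$, meaning a vector test of level $j$ with $\|G_t^j(o)\|\le2$. Define
$$u_t^j=U_t(m_t^j),\qquad Q^2=\operatorname{Av}[\|X-U(X)\|^2],$$
$$S_t^j=\lambda_t(u_t^j)+\langle G_t^j,X_t-u_t^j\rangle,\qquad A_t^j=\lambda_t(u_t^j)-\lambda_t(u_t^{j-1})-\langle G_t^{j-1},u_t^j-u_t^{j-1}\rangle .$$
Thus $S^j$ is an affine approximation of $\lambda(X)$, and $A^j$ is a Taylor remainder.

**Proposition 4.** *For all such choices,*
$$\mathbb E\sum_tS_t^J\lesssim R\Big(1+\frac Q{r_*}+\sum_{j=1}^J\Big(\frac{\|A^j\|_*}{r_j}+\|G^j-G^{j-1}\|_*\Big)\Big).$$
*Each term of the last sum is bounded by a universal constant.*

### 4.3 Smooth losses

Taking $U_t$ to be the identity and $G_t^j=\nabla\lambda_t(m_t^j)$ makes the $j$-th term of order $\omega(r_j)$.

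**Theorem 5.** *For every $d$ and $\mathcal F$, we have $V_T(\mathcal F,\mathcal S_\omega)\lesssim D_T(\omega)R_T(\mathcal F)$. Moreover, let $\varepsilon_t$ be independent uniform signs, and let $x_t$ and $\varphi_t\in\mathcal S_\omega$ depend on $\varepsilon_{<t}$. Then*
$$\mathbb E\sup_f\sum_t\varepsilon_t\varphi_t(f(x_t))\lesssim D_T(\omega)\,R_T(\mathcal F).$$

The factor is bounded in $T$ under Dini's condition $\int_0^1\omega(h)\,dh/h<\infty$. This includes every Hölder continuous gradient.

For an application, let $\mathcal F_1$ consist of the maps $x\mapsto\langle w,x\rangle$ on $[-1,1]^n$ with $\|w\|_1\le1$. Let $\mathcal F_{k+1}$ consist of the finite sums $\sum_iw_i\varphi(f_i)$ with $f_i\in\mathcal F_k$ and $\|w\|_1\le1$.

**Corollary 6.** *Suppose that $\varphi\in\mathcal S_\omega$, that $\varphi(0)=0$, and that $\omega$ satisfies Dini's condition. Then $R_T(\mathcal F_k)\le C_\omega^{k-1}\sqrt{2T\ln(2n)}$, where $C_\omega$ depends only on $\omega$.*

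The Lipschitz contraction inequality of Rakhlin et al. (2015) would cost a further $\ln^{3/2}T$ per layer.

### 4.4 Weakly convex losses

A weakly convex loss may have kinks, so Theorem 5 gives no horizon-free bound. We take $U_t$ to be a proximal map of the mean loss. Between two proximal points, the Taylor remainder of the convexified mean loss is small. Remainders of convex functions are nonnegative, so the individual remainders are also small on average.

On the line, monotonicity of derivatives controls the slopes in the same way. In higher dimension, slopes can change sharply between nearby points. We then update the slope only $O(\ln\ln T)$ times, and make the updates orthogonal.

**Theorem 7.** *For every $\mathcal F$ and $\beta\ge2$,*
$$V_T(\mathcal F,\mathcal W_\beta)\lesssim R_T(\mathcal F)\cdot\begin{cases}\ln\beta&\text{if }d=1,\\ \ln\beta+\sqrt{\ln\ln T}&\text{if }d\ge2.\end{cases}$$

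For $d=1$, random linear losses give $V_T(\mathcal F,\mathcal W_\beta)\ge R_T(\mathcal F)$. For fixed $\beta$, the theorem therefore determines the minimax regret of each scalar class up to constants.

## 5. Matching Lower Bounds through a Keyed Class

Fix $L\ge1$ *levels*, $K=L^3$ *epochs*, and integers $n_1,\dots,n_L$ with
$$n_1\ge12L^2\ln T,\qquad n_j\ge2^{54}n_{j-1},\qquad KLn_L\le T.\tag{3}$$
A hypothesis is an array $w$ of strings $w_{a,j}\in\{0,1\}^{n_j}$, one for each epoch $a\le K$ and level $j\le L$. Set $w_{a,j}=0$ for $a>K$. The *key* of the cell $(a,j)$ collects strings from later epochs and lower levels:
$$\kappa_{a,j}(w)=\big(w_{a+b,\,j-l}:\ 1\le l<j,\ 1\le b<2^l\big).$$

A context is a tuple $x=(a,v,i_1,\dots,i_L)$, where $1\le i_j\le n_j$ and the *password* $v$ is a possible value of $w_{<a}$. Given $\{\pm1\}$-valued maps $\sigma_j$, define
$$s_j^w(x)=\sigma_j(\kappa_{a,j}(w),i_j),\qquad g_j^w(x)=\mathbb 1\{v=w_{<a}\}\;w_{a,j}(i_j)\;s_j^w(x).$$

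**Lemma 8.** *Under (3), the maps $\sigma_j$ can be chosen so that the following holds. Let $x_t$ be predictable, and let $\varepsilon_{t,j}\in\{-1,0,1\}$ be adapted and conditionally symmetric given the past, with arbitrary dependence across $j$. Then*
$$\mathbb E\max_w\sum_{t\le T}\sum_{j\le L}\frac{\varepsilon_{t,j}\,g_j^w(x_t)}{\sqrt{n_j}}\lesssim\sqrt{KT}.$$

All $L$ levels together thus allow only the order of gain available from one. A linear gain in a cell nearly identifies its key once later passwords have been presented, and the cells listed in that key then become predictable. A loss that reads $|g_j^w|$ does not depend on the key, and can gain at every level.

**Theorem 9.** *For all $d$, $\omega$ and $T$, there are $\mathcal F$ and $\varphi\in\mathcal S_\omega$ with*
$$V_T(\mathcal F,\mathcal S_\omega)\ge R_T(\varphi\circ\mathcal F)\gtrsim D_T(\omega)R_T(\mathcal F)>0 .$$

Dini's condition is therefore necessary. For instance, if $\omega(h)$ has order $(\ln\frac1h)^{-\alpha}$ near zero, the price has order $(\ln T)^{1-\alpha}$ for $0<\alpha<1$. It has order $\ln\ln T$ for $\alpha=1$, and is bounded for $\alpha>1$.

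**Theorem 10.** *For $2\le\beta\le T$, we have $P_T(\mathcal W_\beta)\gtrsim\ln\beta$ in every dimension, and $P_T(\mathcal W_\beta)\gtrsim\ln\beta+\sqrt{\ln\ln T}$ if $d\ge2$.*

The planar construction stores a sign at scale $\delta$ in one coordinate. A weakly convex loss uses it to cancel the same sign at scale $\delta^2$ in the other. Each level squares the scale, which leaves room for about $\ln\ln T$ levels.

## Appendix A. Proofs from Section 3

Throughout, we use Khintchine's inequality in the form $\mathbb E|\sum_ic_i\varepsilon_i|\ge\|c\|_2/\sqrt2$ (Szarek, 1976).

**Proof of Lemma 1.** If $N=T$, backward induction shows that extra randomness does not help the process, so the expectation is at most $R$. If $N\le T$, append queries with fresh signs until there are $T$. By Jensen's inequality this can only increase the expected supremum.

In general, cut the queries into blocks of length $T$. Conditionally on the past, each block that is started contributes at most $R$. The number of blocks is at most $1+N/T$. ∎

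**Proof of Lemma 2.** Let $\Sigma$ be the sum of $n$ independent uniform vectors in $\{\pm1\}^d$. Consider the vectors $\mathbb E[\theta\Sigma]$, where $\theta$ ranges over the odd $[-1,1]$-valued functions of the $nd$ signs. They form a compact convex set with support function $\mathbb E|\langle\Sigma,z\rangle|\ge\sqrt{n/2}\,\|z\|$. This set contains the ball of radius $\sqrt{n/2}$.

So for $a\ne0$ and $n(a)=\lceil2\|a\|^2\rceil$, there is a density $1+\theta_a$ under which $\Sigma$ has mean $a$. Choose these so that $\theta_{-a}=-\theta_a$.

Fix $s>0$. In round $t$, draw a fresh $\xi_t'$ from the law of $\xi_t$ given $\mathcal G_t$, and put $a_t=(\xi_t-\xi_t')/s$. Query $x_t$ exactly $n(a_t)$ times, with signs drawn from the density $1+\theta_{a_t}$. Given $\mathcal G_t$, the earlier signs and $n(a_t)$, the vector $a_t$ is symmetric. The new signs are therefore uniform, and Lemma 1 applies.

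Conditionally on all the original variables, the signs of round $t$ have expected sum $\xi_t/s$. Write $v^2=\operatorname{Av}[\|\xi\|^2]$. The expected number of queries is at most $T+4Tv^2/s^2$. Jensen's inequality gives
$$\mathbb E\sup_f\sum_t\langle\xi_t,f(x_t)\rangle\le2sR+4Rv^2/s .$$
Take $s=\sqrt2\,v$. ∎

## Appendix B. Proof of Lemma 3

For $j=0$ the claims hold because $\|X_t-m_t^0\|\le r_0$ and $p_t^0=p_t$. Let $j\ge1$, and assume that the lower levels terminate.

*Number of probes.* Consider a probe of level $j$. Condition on the information in step 1 and on reaching step 4. The pair $(X_t,X')$ is then exchangeable, and swapping it changes the sign term in the density. Hence the answer is uniform, and $\Sigma=\sum_lZ_l$ satisfies
$$\mathbb E\langle\Sigma,X_t\rangle=\tfrac12\mathbb E\langle\Sigma,X_t-X'\rangle\ge\frac{\delta\sqrt n}{2\sqrt2}\ge\frac{\delta^2}{24\rho}.$$
The last step uses $n\ge\delta^2/(72\rho^2)$, which holds because $\delta\ge6\rho$.

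Regard this answer as $n$ queries to $x_t$, and note that $\rho n\le\delta^2/(36\rho)$. Apply Lemma 1 to the first $M$ probes of level $j$, and let $M\to\infty$. This gives
$$\mathbb E\sum_{\text{probes of level }j}\pi\delta^2\le72\rho R.\tag{4}$$
Since $\delta<2$, the index $k$ is bounded, so $\pi\delta^2$ is bounded away from zero. Thus level $j$ terminates almost surely.

*Moments.* At termination, two independent draws $y,y'$ from $\nu_t^j$ satisfy
$$\mathbb E\|y-y'\|^4\le(2r_j)^4+\sum_{k\ge1}(2^{k+1}r_j)^432^{-k}=32r_j^4 .$$
Jensen's inequality gives the first claim.

*Information.* Let $Y_t$ collect the answers of levels at most $j$ in round $t$. Squared Hellinger distance is at most relative entropy, so the chain rule yields
$$\sum_t\mathbb E(H_t^j)^2\le\sum_tI(o_t;Y_{\le t}\mid o_{<t})=\sum_sI(o_s,\dots,o_T;Y_s\mid o_{<s},Y_{<s}).$$
Split the right side into single probes. The term of a probe is at most the expected divergence of its answer law, given the past and all outcomes, from any reference law determined by the past.

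Take the reference that answers "near" with probability $1-\pi$ and otherwise gives uniform signs. Average the divergence over $X_t\sim\nu$. The choice between steps 3 and 4 contributes at most the binary entropy of $\pi$. The signs contribute at most $\pi\ln2$, because their density is at most 2. For a probe of level $i$, the total is at most
$$\pi\ln(2e/\pi)\le2\pi4^k=2\pi\delta^2/r_i^2 .$$
By (4), the sum over all probes is at most $\sum_{i\le j}144\rho R/r_i^2\le192\rho R/r_j^2$. Divide by $T$. ∎

Lemma 3 and the triangle inequality also give
$$\operatorname{Av}[\|m^j-m^i\|^4]\lesssim r_i^4\qquad(i\le j).\tag{5}$$

## Appendix C. Proof of Proposition 4

The definitions give
$$S^j-S^{j-1}=A^j+\langle G^j-G^{j-1},X-u^j\rangle .$$
At level 0, both $\lambda_t(u_t^0)$ and $\langle G_t^0,u_t^0\rangle$ have mean zero. Lemma 2 therefore gives $\mathbb E\sum_tS_t^0\le12R$.

Fix $j\ge1$. Write $H_t=H_t^j$ and $\Delta_t=\|m_t^j-m_t^{j-1}\|$, and let $\mathbb E_t$ denote expectation given $\mathcal G_t^j$. For a test $B$ of level $j$, put $v_t(B)=\sum_o(p_t+p_t^j)(o)\|B_t(o)\|^2$. Then
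$$\|\mathbb E_tB_t\|\le H_t\sqrt{2v_t(B)},\qquad v_t(B)\le3\sum_op_t(o)\|B_t(o)\|^2+2H_t^2\max_o\|B_t(o)\|^2.\tag{6}$$
The first bound is Cauchy–Schwarz applied to $\sum_o(p_t^j-p_t)(o)B_t(o)$. The second follows from $p_t^j\le2p_t+2(\sqrt{p_t^j}-\sqrt{p_t})^2$.

*The remainder.* We have $|A_t^j(o)|\le8\Delta_t$, so $\|A^j\|_*\lesssim r_j$ by (5). As $\|G^j-G^{j-1}\|_*\le4$, this proves the last sentence of the proposition.

Since $H_t^2\le2$, Cauchy–Schwarz, Lemma 3 and (5) give $\operatorname{Av}[H^2\Delta^2]\lesssim\rho r_j$. Also $T\operatorname{Av}[H^2]^{1/2}\lesssim R/r_j$. Hence (6) implies
$$\mathbb E\sum_tA_t^j\lesssim\frac R{r_j}\operatorname{Av}[v(A^j)]^{1/2}\lesssim R\Big(\frac{\|A^j\|_*}{r_j}+\sqrt{\frac\rho{r_j}}\Big).$$

*The change of slope.* Let $B=G^j-G^{j-1}$ and $v_t=v_t(B)\le32$. Split $B_t$ into $B_t-\mathbb E_tB_t$ and $\mathbb E_tB_t$. The inner product of the first part with $u_t^j$ has mean zero. Lemma 2 and (6) give
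$$\mathbb E\sum_t\langle B_t,X_t-u_t^j\rangle\lesssim R\operatorname{Av}[v]^{1/2}+\frac R{r_j}\operatorname{Av}\big[v\,\|X-u^j\|^2\big]^{1/2}.$$
Now $\|X_t-u_t^j\|\le\|X_t-U_t(X_t)\|+2\|X_t-m_t^j\|$, and $v_t$ is $\mathcal G_t^j$-measurable. By the conditional moment bound of Lemma 3, the last average is $\lesssim Q^2+r_j^2\operatorname{Av}[v]$. Using (6) again,
$$\mathbb E\sum_t\langle B_t,X_t-u_t^j\rangle\lesssim R\Big(\|B\|_*+\frac\rho{r_j}+\frac Q{r_j}\Big).$$

Sum over $1\le j\le J$. The terms involving $\rho/r_j$ and $Q/r_j$ form geometric series, and $r_j\ge r_*\ge6\rho$. This proves the proposition. ∎

## Appendix D. Proofs of the Upper Bounds

**Proof of Theorem 5.** Take $r_*=6\rho$, let $U_t$ be the identity, and set $G_t^j=\nabla\lambda_t(m_t^j)$. Then $Q=0$. With $\Delta_t=\|m_t^j-m_t^{j-1}\|$,
$$|A_t^j(o)|\le2\Delta_t\,\omega(\Delta_t),\qquad\|G_t^j(o)-G_t^{j-1}(o)\|\le2\omega(\Delta_t).$$
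Concavity gives $\omega(\Delta_t)\le\omega(r_j)(1+\Delta_t/r_j)$. By (5), the $j$-th term in Proposition 4 is $\lesssim\omega(r_j)\le2\omega(2^{-j})$.

Finally, $|\lambda_t(X_t)-S_t^J|\le4\|X_t-m_t^J\|$, and these errors have expected sum $\lesssim Tr_J\lesssim R$. Thus
$$\mathbb E\sum_t\lambda_t(X_t)\lesssim R\Big(1+\sum_{j=1}^J\omega(2^{-j})\Big)\lesssim R\,D_T(\omega),\tag{7}$$
where the last step uses (2).

The regret bound follows from (1), since $\min\bar\ell_t-\ell_t(X_t)\le\lambda_t(X_t)$. For the contraction inequality, take $o_t=\varepsilon_t$ and $\ell_t=-\varepsilon_t\varphi_t$, and let $f^*$ be an approximate maximizer. ∎

**Proof of Corollary 6.** The class $\mathcal F_1$ is the convex hull of $2n$ functions bounded by 1, so $R_T(\mathcal F_1)\le\sqrt{2T\ln(2n)}$. The class $\mathcal F_{k+1}$ is the symmetric convex hull of $\varphi\circ\mathcal F_k$, which is bounded by 1 and contains zero. Hence $R_T(\mathcal F_{k+1})\le2R_T(\varphi\circ\mathcal F_k)$. Apply Theorem 5 and induct. ∎

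**Proof of Theorem 7.** If $\beta\rho>1$, use the first inequality of (7) with $\omega\equiv2$. By (2), $J\le\log_2\beta$, and we are done. So assume $\beta\rho\le1$, and take $r_*=6\sqrt{\rho/\beta}\ge6\rho$.

*The proximal map.* We drop the index $t$. Let $\Phi=\ell+\frac\beta2\|\cdot\|^2$ and $\bar\Phi=\bar\ell+\frac\beta2\|\cdot\|^2$. Both are convex, and $\lambda=\bar\Phi-\Phi$. Define
$$U(y)=\arg\min_{u\in\mathcal Y}\ \bar\ell(u)+\beta\|u-y\|^2 .$$
For $u=U(y)$, optimality gives
$$\langle\nabla\bar\ell(u)+2\beta(u-y),z-u\rangle\ge0\qquad(z\in\mathcal Y).\tag{8}$$
Adding (8) for $u=U(y)$ and $u'=U(y')$ yields
$$0\le\langle\nabla\bar\Phi(u')-\nabla\bar\Phi(u),u'-u\rangle\le2\beta\langle y'-y,u'-u\rangle-\beta\|u'-u\|^2\le\beta\|y'-y\|^2.\tag{9}$$
In particular, $U$ is 2-Lipschitz.

Write $\mathrm{Rem}_h(u',u)=h(u')-h(u)-\langle\nabla h(u),u'-u\rangle$, and let $\lambda^o$ be $\lambda$ under outcome $o$. The remainder of $\Phi$ is nonnegative. Its mean under $p$ is the remainder of $\bar\Phi$, which is at most the first inner product in (9). Therefore
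$$\sum_op(o)\,\big|\mathrm{Rem}_{\lambda^o}(U(y'),U(y))\big|\le2\beta\|y'-y\|^2.\tag{10}$$

*The last level.* Set $G^J=\nabla\lambda(u^J)$. Weak convexity at $u^J$, followed by (8) with $y=m^J$ and $z=X$, gives
$$\begin{aligned}\min\bar\ell-\ell(X)&\le S^J-\langle\nabla\bar\ell(u^J),X-u^J\rangle+\tfrac\beta2\|X-u^J\|^2\\&\le S^J+2\beta\langle X-m^J,X-u^J\rangle-\tfrac{3\beta}2\|X-u^J\|^2\\&\le S^J+\beta\|X-m^J\|^2-\tfrac\beta2\|X-u^J\|^2\\&\le S^J+3\beta\|X-m^J\|^2-\tfrac\beta4\|X-U(X)\|^2 .\end{aligned}$$
Sum over $t$ and take expectations. The middle term is $\lesssim\beta Tr_*^2\lesssim R$, and the last equals $-\beta TQ^2/4$.

Proposition 4 contributes a term of order $RQ/r_*=Q\sqrt{\beta TR}/6$. The negative term absorbs it at a cost $O(R)$. By (1), it remains to choose $G^0,\dots,G^{J-1}$ and bound the sum in Proposition 4. The term $j=J$ of that sum is $O(1)$.

*Averaged slopes.* Fix a set $\Pi$ of levels containing 0. For $j<J$, let
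$$G^j(o)=\int\nabla\lambda^o(U(y))\,\nu^{i}(dy),\qquad i=\max\{i'\in\Pi:i'\le j\}.$$
Suppose that $G^{j-1}$ uses level $i$. Then
$$A^j=\int\big[\mathrm{Rem}_\lambda(u^j,U(y))-\mathrm{Rem}_\lambda(u^{j-1},U(y))\big]\,\nu^i(dy).$$
By (10) and Lemma 3,
$$\sum_op(o)|A^j(o)|\lesssim\beta\big(\|m^j-m^i\|^2+\|m^{j-1}-m^i\|^2+r_i^2\big).$$
Multiply by the bound $|A^j(o)|\le8\|m^j-m^{j-1}\|$, and apply Cauchy–Schwarz and (5). This gives
$$\|A^j\|_*^2/r_j^2\lesssim\beta r_i^2/r_j.\tag{11}$$

*The case $d=1$.* Let $\Pi$ contain every level. Then (11) is $\lesssim\beta r_j$. Each $\Phi'$ is nondecreasing, so (9) implies
$$\sum_op(o)\big|(\lambda^o)'(U(y'))-(\lambda^o)'(U(y))\big|\le2\big|\bar\Phi'(U(y'))-\bar\Phi'(U(y))\big|\le4\beta|y'-y| .$$
Integrate over $\nu^j\otimes\nu^{j-1}$ and use $|G^j-G^{j-1}|\le4$. We obtain $\|G^j-G^{j-1}\|_*^2\lesssim\beta r_j$ for $j<J$. The sum in Proposition 4 is thus
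$$\lesssim1+\sum_{j\ge1}\min\{1,(\beta2^{-j})^{1/2}\}\lesssim\ln\beta .$$

*General $d$.* Let $j_0=\lceil\log_2(2\beta)\rceil$, so that $\beta r_{j_0+n}\le2^{-n}$. Take
$$\Pi=\{0\}\cup\{j_0+\lfloor(3/2)^k\rfloor:k\ge0\}.$$
For $j=j_0+n$ with $n\ge2$, the slope $G^{j-1}$ uses a level $i=j_0+n'$ with $n'\ge2n/3-1$. The right side of (11) is then at most $2^{n-2n'}\le2^{2-n/3}$. Each of the first $j_0+1$ levels costs $O(1)$. Hence $\sum_j\|A^j\|_*/r_j\lesssim\ln\beta$.

Now fix $t$, condition on $o_{<t}$, and fix the argument $o$. The slopes $G_t^j(o)$, for $j<J$, are conditional expectations of the single vector $\nabla\lambda_t^o(U_t(X_t))$ along increasing $\sigma$-fields. They form a martingale bounded by 2. Orthogonality of its increments gives
$$\sum_{1\le j<J}\|G^j-G^{j-1}\|_*^2\le4 .$$
By (2), only $O(\ln\ln T)$ of these terms are nonzero. Cauchy–Schwarz yields $\sum_{j\le J}\|G^j-G^{j-1}\|_*\lesssim\sqrt{\ln\ln T}$. ∎

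## Appendix E. Proof of Lemma 8

*The codes.* For $0\le k\le j-2$, split a key of level $j$ into its *near part* ($l\le k$) and its *far part* ($l>k$). Let $m_{j,k}$ be the number of bits in the far part, and let $\theta_k=2^{-12(k+1)}$. By (3),
$$5\ln T\le n_1\le m_{j,k}\le n_j\sum_{l>k}2^{-53l}\le\theta_k^4n_j/16.\tag{12}$$
Put $\sigma_j(\kappa,i)=(-1)^{\langle c_{j,i},\kappa\rangle}$, where the binary vectors $c_{j,i}$ are independent and uniform. For $\kappa\ne0$, Hoeffding's inequality gives
$$\mathbb P\Big(\sum_i\sigma_j(\kappa,i)>2\sqrt{n_jm_{j,k}}\Big)\le e^{-2m_{j,k}}.$$
For each $j$, take a union bound over $k$ and over the nonzero keys supported on the far part. The total probability is at most $Le^{-n_1}<1$. By linearity, we can fix the vectors so that distinct keys with the same near part satisfy
$$\sum_i\sigma_j(\kappa,i)\sigma_j(\kappa',i)\le\theta_k^2n_j/2.\tag{13}$$

*A concentration bound.* Fix a level $j$. Suppose that $\mathcal H_t$ is a set of at most $e^m$ functions with values in $\{-1,0,1\}$, determined before the signs of round $t$. With probability at least $1-T^{-3}$, for all $t\le t'$ and $h\in\mathcal H_t$,
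$$\sum_{s=t}^{t'}\varepsilon_{s,j}h(x_s)\le\sqrt{2(m+5\ln T)\,\#\{s\in[t,t']:h(x_s)\ne0\}}.\tag{14}$$
Indeed, the successive nonzero summands are independent uniform signs. Apply Hoeffding's inequality with a union bound over $t$, $h$ and the number of nonzero summands.

Below we use $O(K^2L^3)$ such families, none of which depends on $w$. Since $L\lesssim\ln T$, all the bounds hold with probability $1-O(T^{-2})$. The complementary event contributes $O(1)$ to the expectation, so we work on the event where they hold.

*Gains of the cells.* Fix $w$. Let $N_a$ count the rounds with epoch $a$ and password $w_{<a}$. Write the contribution of cell $(a,j)$ to the sum as $\gamma_{a,j}\sqrt{N_a}$, with $\gamma_{a,j}=0$ if $N_a=0$.

Apply (14) to the functions that equal $z(i_j)$ on the epoch and password of $x_t$ and vanish elsewhere, for $z\in\{-1,0,1\}^{n_j}$. Starting at the first round counted by $N_a$, we get $\gamma_{a,j}\le3$.

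**Claim.** *If $\gamma_{a,j}>2^{-k}$, $\ j'<j-k$ and $2^k\le a'-a<2^{j-j'}$, then $\gamma_{a',j'}\le1/L$.*

To prove it, assume $N_{a'}>0$ and let $t$ be the first round counted by $N_{a'}$. The password of $x_t$ determines $w_{<a}$, the string $w_{a,j}$, and the near part of $\kappa_{a,j}(w)$. Each of the $2^{m_{j,k}}$ possible far parts gives a candidate for the restriction of $g_j^w$ to epoch $a$.

By (12) and (14), each candidate contributes at most $2^{-k-1}\sqrt{N_a}$ from round $t$ onward. Let $N'$ be the number of rounds before $t$ counted by $N_a$. List the candidates whose contribution before $t$ exceeds $2^{-k-1}\sqrt{N'}$. This list is determined before the signs of round $t$, and it contains the true key.

Suppose that the list had $M=\lceil2/\theta_k^2\rceil$ distinct members. By (13), the average of their sign vectors has squared Euclidean norm at most $\theta_k^2n_j$. Its $\ell_1$ norm is therefore at most $\theta_kn_j$. After multiplication by $w_{a,j}$, it lies in the convex hull of the vectors in $\{-1,0,1\}^{n_j}$ with at most $\lceil\theta_kn_j\rceil$ nonzero entries.

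There are at most $(e/\theta_k)^{2\theta_kn_j}$ such vectors. Apply (14) to them, as in the proof that $\gamma_{a,j}\le3$. The average contribution of the $M$ members before $t$ is then at most
$$\sqrt{6\theta_k\ln(e/\theta_k)\,N'}\le\sqrt{12\,\theta_k^{1/2}N'}\le2^{-k-1}\sqrt{N'},$$
a contradiction. So the list has fewer than $M\le T$ members.

The far part of $\kappa_{a,j}$ contains $w_{a',j'}$, since $j-j'>k$ and $a'-a<2^{j-j'}$. It also contains all of $\kappa_{a',j'}$, since $2^{j-j'}+2^l\le2^{j-j'+l}$ for $l\ge1$. The list and $x_t$ thus leave at most $T$ candidates for the restriction of $g_{j'}^w$ to epoch $a'$. By (14),
$$\gamma_{a',j'}\le\sqrt{12\ln T/n_{j'}}\le1/L .$$
This proves the claim.

*Counting.* Fix $k\ge0$ with $2^k\le L$, and let $\mathcal J_a^k=\{j:\gamma_{a,j}>2^{-k}\}$. For an integer $h\ge1$, consider the epochs in one residue class modulo $2^k$ that have $|\mathcal J_a^k|>k+2h$.

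If $a<a'$ are consecutive among these, the claim forces
$$\max\mathcal J_a^k-\min\mathcal J_{a'}^k\le k+\log_2(a'-a).$$
Consequently,
$$\max\mathcal J_{a'}^k-\max\mathcal J_a^k\ge2h-\log_2(a'-a)\ge h-2^{-h}(a'-a).$$
The left sides telescope to at most $L$. So the residue class contains at most $1+L+2^{-h}K$ such epochs.

Sum over residue classes and over $h\le L$, using $|\mathcal J_a^k|\le L$ and $K=L^3$:
$$\sum_a|\mathcal J_a^k|^2\lesssim(k+1)^2K+2^k\sum_{h=1}^L(k+h)(L+2^{-h}K)\lesssim2^k(k+1)^2K .$$
Let $\Gamma_a=\sum_j\max\{\gamma_{a,j},0\}$. Since $\gamma_{a,j}\le3$,
$$\Gamma_a\le2+3\sum_{k:\,2^k\le L}2^{-k}|\mathcal J_a^k| .$$
Minkowski's inequality gives $\|\Gamma\|_2\lesssim\sqrt K\sum_{k\ge0}(k+1)2^{-k/2}\lesssim\sqrt K$. As $\sum_aN_a\le T$, the total sum is at most $\sum_a\Gamma_a\sqrt{N_a}\lesssim\sqrt{KT}$, uniformly in $w$. ∎

## Appendix F. Proofs of the Lower Bounds

Appending zero coordinates changes neither $R_T$ nor the losses used below. So it suffices to work in dimension one or two. Two constant predictors and linear losses give a ratio of 1. We may therefore assume that $T$, and the factor to be proved, exceed a large universal constant.

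By Khintchine's inequality, the positive part of a sum of $B$ uniform signs has mean at least $\sqrt{B/8}$. In both constructions, leftover rounds repeat the last context with fresh signs and contribute zero to the comparator's expected loss.

**Proof of Theorem 9.** Let $n_1=\lceil12L^2\ln T\rceil$ and $n_j=2^{54}n_{j-1}$. Take the largest $L$ satisfying (3), so that $L\gtrsim\ln T$. Put $\delta_j=2^{-27j}$, and note that $\eta=\delta_j\sqrt{n_j}$ does not depend on $j$. Let $\mathcal F$ consist of the functions $f_w=\sum_j\delta_jg_j^w$. Lemma 8 gives $R_T(\mathcal F)\lesssim\eta\sqrt{KT}$.

*The loss.* Fix a smooth $\psi$ supported in $[-2,2]$ that equals 0 on $[-\frac14,\frac14]$ and 1 where $\frac34\le|y|\le\frac54$. Let $E_j=\{\sum_{i\le j}\delta_iz_i:z_i\in\{-1,0,1\}\}$, with $E_0=\{0\}$. Define
$$\varphi_j(y)=\omega(\delta_j)\delta_j\sum_{z\in E_{j-1}}\psi\Big(\frac{y-z}{\delta_j}\Big),\qquad\varphi=c\sum_{j=1}^L\varphi_j .$$
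The summands of $\varphi_j$ have disjoint supports. The function $\varphi_j$ is constant within distance $\delta_j/4$ of each point of $E_j$, and every later $\varphi_{j'}$ is supported inside these neighborhoods. So the derivatives $\varphi_j'$ have disjoint supports.

Also $|\varphi_j'|\lesssim1$, and concavity of $\omega$ gives
$$|\varphi_j'(y)-\varphi_j'(y')|\lesssim\omega(\delta_j)\min\{1,|y-y'|/\delta_j\}\le\omega(|y-y'|).$$
For any pair $y,y'$, at most two indices contribute. Hence $\varphi\in\mathcal S_\omega$ for a small universal $c>0$. By construction,
$$\varphi(f_w(x))=c\sum_j\omega(\delta_j)\delta_j\,|g_j^w(x)| .$$

*The contexts.* Visit the epochs in order, giving each $B=n_L\lfloor T/(Kn_L)\rfloor\ge T/(2K)$ rounds. For each $j$, cut the epoch into $n_j$ equal blocks and let $i_j$ be the index of the current block.

At the end of epoch $a$, set $w_{a,j}(i)=1$ exactly when the signs $\varepsilon_t$ in block $i$ of level $j$ have positive sum. Use $w_{<a}$, which is already determined, as the password of epoch $a$. Then
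$$R_T(\varphi\circ\mathcal F)\ge cK\sum_j\omega(\delta_j)\delta_jn_j\sqrt{\frac B{8n_j}}\gtrsim\eta\sqrt{KT}\sum_{j=1}^L\omega(2^{-27j}).$$
Since $\omega$ is monotone and $L\gtrsim\ln T$, we have $1+\sum_{j\le L}\omega(2^{-27j})\gtrsim D_T(\omega)$. This proves the second inequality of the theorem.

For the first, use the losses $-\varepsilon_t\varphi$. Every learner has expected loss zero against them. ∎

**Proof of Theorem 10.** For $\omega(h)=\min\{2,\beta h\}$, we have $\mathcal S_\omega\subseteq\mathcal W_\beta$ and $D_T(\omega)\ge\ln\beta$. Theorem 9 gives the first bound. It remains to obtain $\sqrt{\ln\ln T}$ for $d=2$.

*The class.* Let $L=\lfloor\frac14\ln\ln T\rfloor$, $n_1=\lceil12L^2\ln T\rceil$ and $n_j=n_{j-1}^4$. These satisfy (3) for large $T$. Put $\delta_j=n_j^{-1/4}$. A context is now a pair $(x,j)$, and
$$f_w(x,j)=\big(\delta_js_j^w(x),\ \delta_j^2g_j^w(x)\big).$$

The second coordinate contributes $\lesssim\sqrt{KT}$ to $R_T(\mathcal F)$. This follows from Lemma 8 with $\varepsilon_{t,j}=Z_{t,2}\mathbb 1\{j_t=j\}$.

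For the first coordinate, $s_1^w$ does not depend on $w$. For $j\ge2$, the function $s_j^w$ depends only on lower levels, so it ranges over at most $2^{2Kn_{j-1}}$ functions. The maximal inequality for finite classes bounds the contribution of this coordinate by
$$\sum_{j\ge2}\delta_j\sqrt{4TKn_{j-1}}=2\sqrt{KT}\sum_{j\ge2}n_{j-1}^{-1/2}\lesssim\sqrt{KT}.$$
Thus $R_T(\mathcal F)\lesssim\sqrt{KT}$.

*The losses.* For $\varepsilon=\pm1$, let
$$\ell_j^\varepsilon(y)=\tfrac12\big(|\delta_jy_1-\varepsilon y_2|-\min\{y_1^2,\delta_j^2\}\big).$$
This function is 1-Lipschitz because $\delta_j\le\frac14$. Adding $y_1^2/2$ makes it convex, so it belongs to $\mathcal W_\beta$. For every $y$,
$$\ell_j^{+1}(y)+\ell_j^{-1}(y)\ge\delta_j|y_1|-\min\{y_1^2,\delta_j^2\}\ge0 .$$
When $\varepsilon$ is uniform, every learner therefore has nonnegative expected loss. On the other hand, direct substitution gives
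$$\ell_j^\varepsilon(f_w(x,j))=-\tfrac12\,\varepsilon\,\delta_j^2\,|g_j^w(x)| .$$

*The contexts.* Visit the epochs in order, with password $w_{<a}$. In epoch $a$, give each pair $(j,i)$ with $i\le n_j$ a block of $B_j=\lfloor T/(KLn_j)\rfloor$ rounds. In that block, use level $j$, index $i_j=i$, and the losses $\ell_j^{\varepsilon_t}$.

Set $w_{a,j}(i)=1$ exactly when the signs of the block have positive sum. The expected regret against $f_w$ is at least
$$\frac K2\sum_{j=1}^L\delta_j^2n_j\sqrt{B_j/8}\gtrsim KL\sqrt{\frac T{KL}}=\sqrt{KLT}.$$
Hence $P_T(\mathcal W_\beta)\gtrsim\sqrt L\gtrsim\sqrt{\ln\ln T}$. Taking the larger of the two lower bounds completes the proof. ∎
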